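# Optimal confidence intervals for the $L_p$ distance between two densities by an exponentially weighted bootstrap

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine, up to constant factors, how short an honest confidence interval for the $L_p$ distance between two densities can be when that distance is at most $\varepsilon$. The result holds for all $1\le p<\infty$ and all $\varepsilon\ge0$, for bounded densities on $[0,1]^d$ whose difference has $L_p$ smoothness $s>d/(2\max\{p,2\})$. If $p$ is not an even integer, the optimal length grows from the minimax testing rate to $(m\log m)^{-s/(2s+d)}$, where $m$ is the smaller sample size. The exponents along the way depend on the position of $p$ between the neighbouring even integers. All logarithmic factors are identified, and one interval is optimal for every $\varepsilon$. It is built from an exact unbiasedness property of the bootstrap with exponential weights and Poisson sample sizes. For $p<2$ we also find the optimal accuracy at larger distances, up to a small constant. For non-even $p$, the same proofs give the rate of tolerant $\ell_p$ testing in the Gaussian sequence model, for tolerances up to the estimation rate.

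**Keywords:** Kernel density estimator, two-sample problem, weighted bootstrap, honest confidence interval, tolerant testing.

**Mathematics Subject Classification:** 62G15; 62G10; 62G09; 62C20

## 1 Introduction

Let $X_1,\dots,X_n$ and $Y_1,\dots,Y_m$, $n\ge m$, be independent random samples from densities $f_1$ and $f_2$, with kernel estimators $f_{1,n}$ and $f_{2,m}$. The two populations are often compared through $\int|f_{1,n}-f_{2,m}|^p$. Anderson, Hall and Titterington (1994) studied the case $p=2$. Building on Csörgő and Horváth (1988), Mojirsheibani and Pouliot (2017) proved central limit theorems for this statistic and for its weighted bootstrap version, for all $1\le p<\infty$, when $f_1=f_2$.

Such theorems calibrate a test of equality. They do not say how far apart the densities are when the test rejects, or how close they are when it does not. Both questions call for a confidence interval for
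$$\theta=\|f_1-f_2\|_p \tag{1}$$
that is valid at, near and away from $\theta=0$.

The two ends of this problem are well studied. The accuracy available at $\theta=0$ is the minimax testing rate. See Ingster (1993) and Lepski and Spokoiny (1999), and, for two samples and $p=2$, Arias-Castro, Pelletier and Saligrama (2018) and Kim, Balakrishnan and Wasserman (2022). The worst-case accuracy is the minimax rate for estimating a norm. In Gaussian models, Lepski, Nemirovski and Spokoiny (1999) discovered that this rate is much slower when $p$ is not an even integer. Its logarithmic factor is due to Cai and Low (2011) and Han, Jiao and Mukherjee (2020). Without smoothness one has to change the target, as in Hore and Barber (2026).

The passage from one end to the other is the subject of tolerant testing, where the null hypothesis is $\theta\le\varepsilon$. Canonne, Jain, Kamath and Li (2022) treat discrete distributions with $p=1$. The work closest to ours is Kania, Manole, Wasserman and Balakrishnan (2025), on the Gaussian sequence model and its smooth regression and density analogues. To our knowledge, matching bounds over the whole passage have been available only for even $p$ and, up to logarithmic factors, for $p<2$.

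We solve the problem for every $p$, up to constants, for bounded densities on a cube whose difference has $L_p$ smoothness $s>d/(2(p\vee2))$. If $2l<p<2l+2$ for an integer $l$, the answer is governed by
$$\kappa=1-\frac{(p-2l)(2l+2-p)}{2p}. \tag{2}$$
There is one intermediate regime when $p<2$, and there are two when $p>2$.

The optimal interval comes from the weighted bootstrap. With exponential weights, the reciprocal of the bootstrap characteristic function corrects exactly for the sampling noise of the kernel estimators, whatever the two densities are. Our lower bounds follow the moment matching method of Lepski et al. (1999) and Cai and Low (2011), with explicit priors that live on three scales.

## 2 Main results

### 2.1 *Background*

Fix $d\ge1$, $1\le p<\infty$, $s>0$, $R>0$, $M\ge2$ and $0<\alpha\le1/4$. Put $g=f_1-f_2$, $r=\lfloor s\rfloor+1$ and $\Delta_yg=g(\cdot+y)-g$.

**Condition $(\mathcal F)$**

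(i) The densities $f_1,f_2$ vanish outside $[0,1]^d$ and are bounded by $M$.

(ii) $\|\Delta_y^rg\|_p\le R|y|^s$ for all $y\in\mathbb R^d$.

(iii) $s>d/(2(p\vee2))$.

Part (ii) is the usual Nikolskii condition, imposed on the difference only. We write $\mathcal F$ for the class of these pairs.

**Condition $(\mathcal K)$**

The kernel is $K(x)=\sum_{j=1}^r(-1)^{j+1}\binom rj j^{-d}K_0(x/j)$, where $K_0$ is a bounded symmetric density supported in $\{|x|\le1/r\}$.

Let $K_h=h^{-d}K(\cdot/h)$ and $g_h=K_h*g$. Since $g_h-g=\pm\int K_0(y)\Delta^r_{hy}g\,dy$, we have
$$\|g_h-g\|_p\le Rh^s,\qquad \|g_h\|_p\le\|K\|_1\theta. \tag{3}$$
Throughout, constants, including those in $\lesssim$ and $\asymp$, depend only on $d,p,s,R,M,\alpha,K$. The sample size $m$ is assumed to exceed such a constant.

A possibly randomized interval $\mathcal C$ is *honest* if $P(\theta\in\mathcal C)\ge1-\alpha$ throughout $\mathcal F$. We measure accuracy in two ways.

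* The *optimal length* $\Lambda(\varepsilon)$ is the infimum of the numbers $x$ for which some honest interval satisfies $P(|\mathcal C|\le x)\ge1-\alpha$ at all pairs in $\mathcal F$ with $\theta\le\varepsilon$.
* The *critical gap* $\Gamma(\varepsilon)$ is the infimum of the numbers $x$ for which $\theta\le\varepsilon$ can be tested against $\theta\ge\varepsilon+x$ in $\mathcal F$ with both error probabilities at most $\alpha$.

With $D=d/s$, define
$$\underline\rho_m=m^{-1/\{2+D-D/(p\vee2)\}},\qquad \bar\rho_m=(m\log m)^{-1/(2+D)}.$$
If $p$ is an even integer, put $\rho_m(\varepsilon)=\underline\rho_m$ for all $\varepsilon$. Otherwise let $l$ and $\kappa$ be as in (2), and put $q=2l+2$ and $b=(p-2l)/2\in(0,1)$. Then
$$p=2l(1-b)+qb,\qquad p(1-\kappa)=(q-p)b,\qquad p(\kappa-b)=2l(1-b). \tag{4}$$
Let $u_m=m^{-1/(2+D-\kappa D/p)}$ and $\varepsilon_m=u_m^{1+(1-\kappa)D/(2p)}$. For $0\le\varepsilon\le\bar\rho_m$, and with $0^0=1$, put
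$$\rho_m(\varepsilon)=m^{-\frac1{2+D-D/p}}
+\left(\frac{\varepsilon^{2p(\kappa-b)}}{m^{qb}}\right)^{\frac1{2p+(q-1)bD}}
+\left(\frac{\varepsilon^{2\kappa}}{\{m\log(e+\varepsilon/\varepsilon_m)\}^{1-\kappa}}\right)^{\frac1{2+(1-\kappa)D}}. \tag{5}$$
For $\varepsilon>\bar\rho_m$ put $\rho_m(\varepsilon)=\bar\rho_m$. Note that $\rho_m(0)\asymp\underline\rho_m$ and $\rho_m(\bar\rho_m)\asymp\bar\rho_m$.

### 2.2 *A weighted bootstrap approach*

Let $N_1,N_2$ be independent Poisson variables with mean $\nu=m/2$, independent of the data. We use the first $N_1$ and $N_2$ observations of the two samples. On the exponentially unlikely event $N_1\vee N_2>m$ we report the value $0$.

With independent Exp(1) weights $\delta_j,\delta_j'$, as in Rubin (1981), the weighted bootstrap difference of the kernel estimators is
$$g^*(x)=\frac1\nu\sum_{j\le N_1}\delta_jK_h(x-X_j)-\frac1\nu\sum_{j\le N_2}\delta'_jK_h(x-Y_j).$$
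Writing $E^*$ for expectation over the weights, define
$$\Phi_x(\xi)=\frac1{E^*e^{-\mathrm i\xi g^*(x)}}
=\prod_{j\le N_1}\Big(1+\frac{\mathrm i\xi}{\nu}K_h(x-X_j)\Big)\prod_{j\le N_2}\Big(1-\frac{\mathrm i\xi}{\nu}K_h(x-Y_j)\Big)
=\sum_{j\ge0}(\mathrm i\xi)^jS_j(x). \tag{6}$$
We will see that $E\Phi_x(\xi)=e^{\mathrm i\xi g_h(x)}$ exactly. For an entire function $\psi$, define the finite sum
$$\widehat\psi(x)=\sum_j\psi^{(j)}(0)S_j(x).$$
This amounts to replacing $e^{\mathrm i\xi t}$ by $\Phi_x(\xi)$ in a Fourier representation of $\psi(t)$. For Gaussian noise of known variance, Fourier debiasing of this kind is familiar; see Jin (2008).

For $h\le1$, $a\ge1$, $\psi\ge0$ and $\Omega=[-1,2]^d$, put
$$T_a(\psi)=\Big(\int_\Omega\psi(g_h(x))\,dx\Big)^{1/a},\qquad \widehat T_a(\psi)=\Big(\int_\Omega\widehat\psi(x)\,dx\Big)_+^{1/a}.$$
If $p$ is even, our interval is $\mathcal C=\widehat T_p(t^p)\pm C_4\underline\rho_m$, computed with $h^s=\underline\rho_m$.

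Now suppose that $p$ is not even. Let
$$Q_l(x)=(-1)^{l+1}\Big\{\cos x-\sum_{j=0}^l\frac{(-1)^jx^{2j}}{(2j)!}\Big\},\qquad \frac1{c_p}=\int_0^\infty Q_l(x)x^{-1-p}dx,$$
so that $|t|^p=c_p\int_0^\infty Q_l(\xi t)\xi^{-1-p}d\xi$. We use two approximations of $|t|^p$:
$$\psi_\eta(t)=c_p\int_0^{1/\eta}\frac{Q_l(\xi t)}{\xi^{1+p}}\,d\xi,\qquad
\widetilde\psi_\eta(t)=|t|^p+c_p\int_{1/\eta}^\infty\frac{1+(-1)^l\cos\xi t}{\xi^{1+p}}\,d\xi. \tag{7}$$
Given a bandwidth $h$ and a number $L\ge1$, write
$$k=h^{-d},\quad\sigma=(k/m)^{1/2},\quad\eta=\sigma/\sqrt L,\quad\tau=\sigma k^{-1/(2p)},\quad\tau'=\sigma k^{-1/(4l)},$$
and let $C_1=4M\|K\|_2^2$. Put $\widehat A=\widehat T_{2l}(t^{2l})$, $\widehat B=\widehat T_p(\psi_\eta)$ and
$$H(A,B)=B+\eta^{1-\kappa}A^{\kappa-b}B^b.$$
When $l=0$ we have $\kappa=b$, and everything involving $A$, $\widehat A$ or $\tau'$ is omitted.

The interval is constructed in three steps.

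1. Compute $\widetilde\theta=\widehat T_p(\widetilde\psi_\eta)$ with $h^s=\bar\rho_m$ and $L=c_0\log m$.
2. For each $u\in\{1,\frac12,\frac14,\dots\}$ with $u\ge\underline\rho_m$, take $h^s=u$ and $L=L_u:=1\vee C_1^{-1}\log(u/u_m)$. Call $u$ *accepted* if
$$H(\widehat A+\tau',\ \widehat B+\tau e^{C_1L})\le C_2u. \tag{8}$$
3. Let $\widehat u$ be the smallest accepted value, or $\infty$ if there is none, and put
$$\mathcal C=[\widetilde\theta-C_4\bar\rho_m,\ \widetilde\theta+C_4\bar\rho_m]\cap[0,C_3\widehat u].$$

**Theorem 1** *Suppose that $(\mathcal F)$ and $(\mathcal K)$ hold. The constants $c_0,C_2,C_3,C_4$ can be chosen so that the following statements hold for all large $m$, uniformly in $n\ge m$ and $\varepsilon$.*

*(i) The interval $\mathcal C$ is honest. For every $\varepsilon\ge0$ it satisfies $P\{|\mathcal C|\le C\rho_m(\varepsilon)\}\ge1-\alpha$ whenever $\theta\le\varepsilon$.*

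*(ii) $\Lambda(\varepsilon)\asymp\rho_m(\varepsilon)$ for all $\varepsilon\ge0$.*

*(iii) If $p$ is not an even integer, then $\Gamma(\varepsilon)\asymp\rho_m(\varepsilon)$ for $0\le\varepsilon\le\bar\rho_m$, and the minimax root mean squared error for estimating $\theta$ over $\mathcal F$ is of order $\bar\rho_m$.*

The function $\Lambda(\varepsilon)$ is a worst case over $\theta\le\varepsilon$, so it cannot decrease. The next result shows that for $1<p<2$ inference becomes easier again once $\theta$ has passed $\bar\rho_m$.

**Theorem 2** *Suppose that $(\mathcal F)$ holds and $1\le p<2$. Put $\gamma_m(\varepsilon)=\bar\rho_m^{\,p}\varepsilon^{1-p}+m^{-1/2}$. For all large $m$, there is an honest interval whose length is at most $C\gamma_m(\theta)$ with probability at least $1-\alpha$ whenever $\theta\ge\bar\rho_m$. Moreover, for some $c>0$,*
$$\Gamma(\varepsilon)\asymp\gamma_m(\varepsilon),\qquad\bar\rho_m\le\varepsilon\le c.$$

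For comparison with the literature on tolerant testing, we also record the Gaussian form of Theorem 1.

**Theorem 3** *Let $p\ge1$ not be an even integer. Observe $W\sim N(\mu,I_k)$ with $\mu\in\mathbb R^k$, and put $\theta=(k^{-1}\sum_j|\mu_j|^p)^{1/p}$. For large $k$ and $0\le\varepsilon\le(\log k)^{-1/2}$, the critical gap for testing $\theta\le\varepsilon$ is of order*
$$k^{-1/(2p)}+\varepsilon^{\kappa-b}k^{-b/(2p)}+\frac{\varepsilon^\kappa}{\{\log(e+\varepsilon k^{1/(2p)})\}^{(1-\kappa)/2}},$$
*with constants depending only on $p$ and $\alpha$.*

## 3 Numerical examples

We evaluate the rates for $d=1$ and $s=2$, where $\bar\rho_m=(m\log m)^{-2/5}$. The entries are consequences of Theorem 1 and are not simulation results.

| $p$ | Range of $\varepsilon$ | Order of $\Lambda(\varepsilon)$ |
|---|---|---|
| 1 | $[0,\ m^{-1/2}]$ | $m^{-4/9}$ |
| 1 | $[m^{-1/2},\ \bar\rho_m]$ | $\varepsilon^{4/9}\{m\log(e+\varepsilon m^{1/2})\}^{-2/9}$ |
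| 2 | $[0,\infty)$ | $m^{-4/9}$ |
| 3 | $[0,\ m^{-25/56}]$ | $m^{-3/7}$ |
| 3 | $[m^{-25/56},\ m^{-73/170}]$ | $(\varepsilon/m)^{8/27}$ |
| 3 | $[m^{-73/170},\ \bar\rho_m]$ | $\varepsilon^{4/5}\{m\log(e+\varepsilon m^{73/170})\}^{-2/25}$ |
| 4 | $[0,\infty)$ | $m^{-8/19}$ |

By Theorem 2, when $p<2$ a small fixed tolerance can be tested with a gap of order $m^{-1/2}$ if and only if $2s(p-1)\ge d$. In this example that means $p\ge5/4$. For the total variation distance it is never possible.

**Remark A**

Only exponential weights make (6) unbiased. Suppose that the weights have characteristic function $\chi$, and that $f_2$ vanishes within distance $h$ of $x$. For small $\xi$, the mean of $1/E^*e^{-\mathrm i\xi g^*(x)}$ is then
$$\exp\Big(\nu\int\big\{1/\chi(-\xi K_h(x-y)/\nu)-1\big\}f_1(y)\,dy\Big).$$
If this equals $e^{\mathrm i\xi g_h(x)}$ for every density $f_1$, then $1/\chi(-t)=1+\mathrm it$ near zero. This identifies the Exp(1) law.

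**Remark B**

As usual for honest intervals, the construction uses $s$, $R$ and $M$. We have not optimized the constants. The lower bounds keep $f_1$ fixed, so knowing $f_1$ would not improve any of the rates. Condition $\mathcal F$(iii) is needed only for the lower bounds. We do not determine the critical gap for even $p$, or for $p>2$ and $\varepsilon\gg\bar\rho_m$.

### PROOF OF THEOREM 1

We analyse the procedure as if both samples were infinite sequences. This changes it only on the event $N_1\vee N_2>m$, whose exponentially small probability does not affect any bound below.

**Lemma 1** *Let $\psi$ be entire and real on $\mathbb R$, with $|\psi^{(j)}(0)|\le c^{j+1}$ for some $c$. Put $t=g_h(x)$ and $v=\nu^{-1}K_h^2*(f_1+f_2)(x)$. Then $v\le C_1\sigma^2$ and*
$$E\widehat\psi(x)=\psi(t),\qquad \operatorname{Var}\widehat\psi(x)=\sum_{j\ge1}\psi^{(j)}(t)^2\,\frac{v^j}{j!}.$$

*Proof.* The bound on $v$ follows from $f_1+f_2\le2M$. For bounded $w$, conditioning on $N_1$ gives $E\prod_{j\le N_1}(1+w(X_j))=\exp(\nu\int wf_1)$, and likewise for the second sample. Hence
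$$E\Phi_x(\xi)=e^{\mathrm i\xi t},\qquad E\Phi_x(\xi)\Phi_x(\xi')=e^{\mathrm i(\xi+\xi')t-\xi\xi'v}. \tag{9}$$
The products remain integrable when every term is replaced by its absolute value, so we may compare coefficients:
$$ES_j=\frac{t^j}{j!},\qquad ES_iS_{i'}=\sum_{j\le i\wedge i'}\frac{v^j}{j!}\frac{t^{i-j}}{(i-j)!}\frac{t^{i'-j}}{(i'-j)!}.$$
In particular $ES_j^2\le(t^2+v)^j/j!$, so the series for $\widehat\psi(x)$ converges absolutely in mean square. Summing gives $E\widehat\psi(x)=\psi(t)$ and $E\widehat\psi(x)^2=\sum_{j\ge0}\psi^{(j)}(t)^2v^j/j!$. □

**Lemma 2** *Let $a\ge1$, $h\le1$ and $L\ge1$. Let $\psi\ge0$ be entire, and suppose that, uniformly in $t\in\mathbb R$ and $j\ge1$,*
$$|t|^a\lesssim\psi(t)+\eta^a,\qquad|\psi^{(j)}(t)|\lesssim|t|^{a-j}\mathbf 1\{j<a\}+\eta^{a-j}. \tag{10}$$
*Then $E\{\widehat T_a(\psi)-T_a(\psi)\}^2\lesssim w^2$, where $w=\sigma k^{-1/(2a)}e^{C_1L}$.*

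*Proof.* By Lemma 1, (10) and $\eta\le\sigma$,
$$\operatorname{Var}\widehat\psi(x)\lesssim\sum_{1\le j<a}\sigma^{2j}|t|^{2a-2j}+\eta^{2a}e^{C_1L}\lesssim\sigma^2\psi(t)^{2-2/a}+\sigma^{2a}e^{C_1L}.$$
Partition $\Omega$ into $\asymp k$ equal cubes $J$ of side between $h$ and $2h$. Put $G_J=\int_J\psi(g_h)$ and $G=\sum_JG_J$. The variable $\widehat\psi(x)$ depends only on the Poisson points within distance $h$ of $x$. Thus each $\int_J\widehat\psi$ is independent of all but a bounded number of the others.

The inequalities of Minkowski and Hölder now give
$$\operatorname{Var}\int_\Omega\widehat\psi\lesssim\sum_J\Big(\int_J\{\operatorname{Var}\widehat\psi(x)\}^{1/2}dx\Big)^2\lesssim\sigma^2k^{-2/a}\sum_JG_J^{2-2/a}+\frac{\sigma^{2a}e^{C_1L}}k.$$
We have $\sum_JG_J^{2-2/a}\lesssim k^{(2/a-1)_+}G^{2-2/a}$ and $2/(a\vee2)\ge1/a$. Therefore the variance is $\lesssim w^2(G^{1/a}+w)^{2a-2}$.

Finally, for $x,y\ge0$,
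$$|x^a-y^a|\ge|x-y|(x\vee y)^{a-1}. \tag{11}$$
If $|x-y|>w$, then $x\vee y\ge(y+w)/2$. So in all cases $|x-y|\lesssim w+|x^a-y^a|/(y+w)^{a-1}$. Apply this with $x=\widehat T_a(\psi)$ and $y=G^{1/a}$. □

For even $a$, the function $t^a$ satisfies (10) with $L=1$. Together with (3) and Chebyshev's inequality, this proves (i) for even $p$.

For non-even $p$ we need two more lemmas, which are proved in the Appendix. The accuracy available at a single bandwidth will turn out to be
$$\omega(\varepsilon)=\tau+\sigma^{1-\kappa}\varepsilon^{\kappa-b}\tau^b+\varepsilon^\kappa\Big\{\frac{\sigma^2}{\log(e+\varepsilon/\tau)}\Big\}^{(1-\kappa)/2}=:\omega_1+\omega_2+\omega_3. \tag{12}$$

**Lemma 3** *The functions in (7) are entire and satisfy (10) with $a=p$. Moreover,*
$$\psi_\eta(t)\asymp\min(|t|^p,\eta^{p-q}|t|^q),\qquad0\le\widetilde\psi_\eta(t)-|t|^p\lesssim\eta^p.$$

**Lemma 4** *Let $0\le\varepsilon\le\bar\rho_m$ and $u=h^s\asymp\rho_m(\varepsilon)$. Then*

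*(a) $\underline\rho_m\lesssim u\lesssim\bar\rho_m$, $\ \log k\asymp\log m$ and $\bar\rho_m\lesssim\sigma/\sqrt{\log k}$. If $\varepsilon\asymp\bar\rho_m$, then $u\asymp\bar\rho_m$.*

*(b) $L_u\asymp\log(e+\varepsilon/\tau)$ and $\tau e^{C_1L_u}\lesssim\varepsilon+\tau$.*

*(c) $\omega(\varepsilon)\asymp u$.*

*The point estimator.* With $h^s=\bar\rho_m$ and $L=c_0\log m$ we have $\eta\asymp\bar\rho_m$. For small $c_0$ we also have $\tau e^{C_1L}\lesssim\bar\rho_m$. Lemmas 2 and 3 and (3) yield
$$E(\widetilde\theta-\theta)^2\lesssim\bar\rho_m^2. \tag{13}$$
Choose $C_4$ so that $P(|\widetilde\theta-\theta|>C_4\bar\rho_m)\le\alpha/4$.

*Two deterministic inequalities.* Fix $u$ in step 2, and let $A=T_{2l}(t^{2l})$ and $B=T_p(\psi_\eta)$. By (3) and Lemma 3, $A\lesssim\theta$ and $B\lesssim\theta$.

In the other direction, Lemma 3 gives $\int_{|g_h|>\eta}|g_h|^p\lesssim B^p$. By Hölder's inequality and (4),
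$$\int_{|g_h|\le\eta}|g_h|^p\le\Big(\int_\Omega|g_h|^{2l}\Big)^{1-b}\Big(\int_{|g_h|\le\eta}|g_h|^q\Big)^b\lesssim A^{2l(1-b)}(\eta^{q-p}B^p)^b.$$
Thus
$$\|g_h\|_p\lesssim H(A,B). \tag{14}$$
Next, if $L\asymp\log(e+\varepsilon/\tau)$ and $\varepsilon\lesssim\eta$, then
$$H(\varepsilon+\tau',\varepsilon+\tau)\lesssim\omega(\varepsilon). \tag{15}$$
Indeed, $\varepsilon\lesssim\omega_3$, which takes care of the first term of $H$. The second term is $\lesssim\omega_3$ if $\varepsilon\ge\tau$, and $\lesssim\omega_2$ if $\tau'\le\varepsilon\le\tau$. If $l\ge1$ and $\varepsilon\le\tau'$, it is $\lesssim\sigma^{1-\kappa}\tau'^{\,\kappa-b}\tau^b=\tau$, by (4).

*Length.* Put
$$Z=1+\frac{|\widehat A-A|}{\tau'}+\frac{|\widehat B-B|}{\tau e^{C_1L_u}}.$$
By Lemma 2, applied with $L=1$ in the case of $\widehat A$, we have $EZ^2\lesssim1$ uniformly in $u$. The function $H$ is nondecreasing in each argument, and $H(zA,zB)\le zH(A,B)$ for $z\ge1$.

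Let $\theta\le\varepsilon\le\bar\rho_m$, and take the grid point $u\in[\rho_m(\varepsilon),2\rho_m(\varepsilon))$. By Lemma 4 and (15), the left side of (8) is
$$\lesssim ZH(\varepsilon+\tau',\varepsilon+\tau)\lesssim Zu.$$
For large $C_2$, this $u$ is therefore accepted with probability at least $1-\alpha/2$. In that case $|\mathcal C|\le2C_3\rho_m(\varepsilon)$. For $\varepsilon>\bar\rho_m$ we use $|\mathcal C|\le2C_4\bar\rho_m$.

*Coverage.* Consider any pair in $\mathcal F$ with $\theta>0$ and any grid point $u$. We have $A\le Z(\widehat A+\tau')$ and $B\le Z(\widehat B+\tau e^{C_1L_u})$. If $u$ is accepted, then (3) and (14) give
$$\theta\lesssim u+H(A,B)\lesssim Zu.$$
Hence $P(u\text{ is accepted})\lesssim(u/\theta)^2$, and
$$P(C_3\widehat u<\theta)\lesssim\sum_{u<\theta/C_3}(u/\theta)^2\lesssim C_3^{-2}.$$
This is at most $\alpha/4$ for large $C_3$. When $\theta=0$, the bound $\theta\le C_3\widehat u$ is automatic. This proves (i).

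*Upper bounds in (ii) and (iii).* The bound on $\Lambda$ is (i), and the bound on the estimation error is (13). For $\Gamma$, construct $\mathcal C$ with $\alpha/2$ in place of $\alpha$, and reject when $\sup\mathcal C>\varepsilon+C\rho_m(\varepsilon)$.

*Lower bounds.* These rest on the following lemma, also proved in the Appendix.

**Lemma 5** *Let $p$ be non-even, $k$ large, $\sigma>0$ and $0\le\varepsilon\le c\sigma/\sqrt{\log k}$, where $c$ is a small constant. There are a finitely supported signed measure $\lambda$ on $[0,C\sigma\sqrt{\log k}\,]$ and a point $\zeta$ such that*
$$|\lambda|(\mathbb R)\lesssim1,\quad\int_{t\ne\zeta}t^p\,d|\lambda|\lesssim\varepsilon^p,\quad\lambda\{\zeta\}\gtrsim k^{-1/2},\quad\lambda\{\zeta\}\zeta^p\asymp\omega(\varepsilon)^p, \tag{16}$$
$$k\sum_{j\ge1}\frac{(\int t^{2j}d\lambda)^2}{(2j)!\,\sigma^{4j}}\lesssim1. \tag{17}$$

Let $p$ be non-even and $\varepsilon\le\varepsilon':=c_1\bar\rho_m$, with $c_1$ small. Choose $h$ so that $1/h$ is an even integer and $u=h^s\asymp\rho_m(\varepsilon)$. By Lemma 4, Lemma 5 applies and $\omega(\varepsilon)\asymp u$. Comparing $\varepsilon$ with $\omega_3$ gives
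$$\varepsilon/u\lesssim c_1^{1-\kappa}. \tag{18}$$
Since $u\gtrsim\underline\rho_m$, condition $\mathcal F$(iii) makes $\sigma$ smaller than a negative power of $m$. So $\lambda$ is supported in $[0,1]$.

Take a smooth $\varphi\not\equiv0$, supported in $(0,1)^d$, with $\int\varphi=0$ and $|\varphi|\le1/2$. Divide one half of $[0,1]^d$ into $k/2$ cubes of side $h$, with lower corners $x_j$. On $[0,1]^d$ put
$$f_1=1,\qquad f_2=1-g,\qquad g=\sum_j\mu_j\varphi((\cdot-x_j)/h).$$
Then $\theta^p=\|\varphi\|_p^p\,k^{-1}\sum_j|\mu_j|^p$. The bumps have disjoint supports, so
$$\|\Delta^r_yg\|_p\lesssim\min\{1,(|y|/h)^r\}\,\theta\le|y|^s\theta/u.$$
Thus the pair belongs to $\mathcal F$, even with $R/2$ in place of $R$, when $\theta\le c'u$ for a suitable constant $c'$.

We define two priors, $\Pi_-$ and $\Pi_+$. Under $\Pi_\pm$ the $\mu_j$ are iid and symmetric, and $|\mu_j|$ has law $c_*\lambda_\pm$ with the remaining mass placed at zero. Here $\lambda_\pm$ are the positive and negative parts of $\lambda$, and $c_*$ is a small constant.

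By (16), the prior mean of $\theta^p$ is $\lesssim c_*\varepsilon^p$ under $\Pi_-$ and $\lesssim c_*u^p$ under $\Pi_+$. Under $\Pi_+$, the number of indices with $|\mu_j|=\zeta$ is binomial with mean $\gtrsim c_*\sqrt k$. Markov's and Chebyshev's inequalities show that, for small $c_*$ and large $m$,
$$\Pi_-(\theta\le\varepsilon\wedge c'u)\ge0.98,\qquad\Pi_+(c_2u\le\theta\le c'u)\ge0.98, \tag{19}$$
where $c_2>0$ does not depend on $c_1$.

The first sample has the same law under both priors. Replace the second sample by a Poisson process of intensity $2mf_2$, which contains $m$ observations except with exponentially small probability. The cubes are then independent.

In one cube, let $\ell_\mu$ be the likelihood ratio of coefficient $\mu$ against coefficient zero. Under coefficient zero,
$$E\ell_\mu\ell_{\mu'}=\exp(2\|\varphi\|_2^2\,\mu\mu'/\sigma^2),\qquad 2\|\varphi\|_2^2\le1.$$
Let $\bar\ell_\pm$ be the averages of $\ell_\mu$ under $\Pi_\pm$. The atom at zero gives $\bar\ell_-\ge1/2$. Hence the $\chi^2$ divergence between the two mixtures in one cube is at most
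$$2E(\bar\ell_+-\bar\ell_-)^2\le2c_*^2\sum_{j\ge1}\frac{(\int t^{2j}d\lambda)^2}{(2j)!\,\sigma^{4j}}\lesssim\frac{c_*^2}k.$$
Over all cubes it is at most $e^{Cc_*^2}-1$. For small $c_*$, the total variation distance is therefore below $0.02$.

By (19), the two maximal error probabilities of any test of $\theta\le\varepsilon$ against $\theta\ge c_2u$ in $\mathcal F$ sum to at least $0.9$. By (18), we can fix $c_1$ so that $c_2u\ge2\varepsilon$. It follows that $\Gamma(\varepsilon)\ge c_2u/2$.

Suppose that $\Lambda(\varepsilon)<c_2u/2$. Rejecting when the corresponding interval reaches $c_2u$ would give error probabilities at most $2\alpha$ and $\alpha$. Their sum is at most $3/4$, a contradiction. This proves (ii) for $\varepsilon\le\varepsilon'$, and the monotonicity of $\Lambda$ and Lemma 4(a) give the rest.

For even $p$, use the same argument with $\varepsilon=0$, $u\asymp\underline\rho_m$, and $\lambda$ a point mass of size $k^{-1/2}$ at $\sigma$.

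It remains to bound $\Gamma(\varepsilon)$ for $\varepsilon>\varepsilon'$. Start from the priors for $\varepsilon'$. Add to $g$ a multiple of a fixed smooth function $\varphi_0$, with integral zero and support in the unused half of the cube. Choose the multiple so that it contributes $\varepsilon^p-\varepsilon'^p$ to $\theta^p$.

For $\varepsilon$ below a small constant $c$, the pairs stay in $\mathcal F$, and the $\chi^2$ divergence is unchanged. The two events in (19) now imply $\theta\le\varepsilon$ and $\theta^p\ge\varepsilon^p+\varepsilon'^p$, respectively. Therefore
$$\Gamma(\varepsilon)\gtrsim\bar\rho_m^{\,p}\varepsilon^{1-p},\qquad\varepsilon'\le\varepsilon\le c. \tag{20}$$
This completes the statement about $\Gamma$.

Finally, an estimator with maximal root mean squared error $x$ yields an honest interval of length $2x/\sqrt\alpha$. By (ii), $x\gtrsim\bar\rho_m$. □

### PROOF OF THEOREM 2

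One term of the lower bound is (20). For the other, take $f_1=1$ and let $g$ be a multiple of $\varphi_0$ with norm $\varepsilon$ or $\varepsilon+c'm^{-1/2}$. The $\chi^2$ divergence is $O(c'^2/m)$ per observation, so these two pairs cannot be distinguished when $c'$ is small.

For the upper bounds it is enough to find $\widehat I$ such that
$$E(\widehat I-\theta^p)^2\lesssim U(\theta)^2,\qquad U(\theta)=\bar\rho_m^{\,p}+\theta^{p-1}m^{-1/2}. \tag{21}$$
Indeed, the convex hull of $\{\vartheta\ge0:|\widehat I-\vartheta^p|\le CU(\vartheta)\}$ is then honest. If $\theta$ and $\vartheta$ both belong to this set, (11) gives $|\theta-\vartheta|\le2C\gamma_m(\theta)$. For testing, reject when $\widehat I>\varepsilon^p+CU(\varepsilon)$. By (11), the alternative $\theta\ge\varepsilon+C'\gamma_m(\varepsilon)$ implies $\theta^p-\varepsilon^p\ge C'U(\theta)$, so both error probabilities are at most $\alpha$ for suitable $C$ and $C'$.

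For $p=1$, (21) follows from (13). Let $1<p<2$. Take $h^s=\bar\rho_m$, $L=c_0\log m$ and $\psi=\widetilde\psi_\eta$, and put $\phi(t)=\psi(t)-t\psi'(t)$. The formula $\psi'(t)=c_p\int_0^{1/\eta}\xi^{-p}\sin(\xi t)\,d\xi$ shows that $\psi'(0)=0$ and
$$|\psi'(t)-\psi'(t')|\lesssim|t-t'|^{p-1}. \tag{22}$$

Regard the data as one Poisson process $\mathcal N$ of points $z=(x,\varsigma)$, with mark $\varsigma=1$ for the first sample and $\varsigma=-1$ for the second. Let $\pi$ be its intensity measure, and let $\nabla_zF=F(\mathcal N\cup\{z\})-F(\mathcal N)$. We use Mecke's formula and the variance identity for square integrable Poisson functionals (Last and Penrose 2011):
$$E\sum_{z\in\mathcal N}F(z,\mathcal N\setminus\{z\})=\int EF(z,\mathcal N)\,d\pi,\qquad\operatorname{Var}F=\sum_{j\ge1}\frac1{j!}\int(E\nabla_{z_1}\cdots\nabla_{z_j}F)^2d\pi^j.$$
Define
$$\widehat I=\int_\Omega\widehat\phi(x)\,dx+\frac1\nu\sum_{z=(x,\varsigma)\in\mathcal N}\varsigma\,\widehat{\psi'}(x;\mathcal N\setminus\{z\}).$$
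This variable is bounded by an exponential function of $N_1+N_2$, so it is square integrable. Lemma 1 and Mecke's formula give
$$E\widehat I=\int_\Omega\{\psi(g_h)+\psi'(g_h)(g-g_h)\}.$$
By (22), (3) and Lemma 3, $|E\widehat I-\theta^p|\lesssim\|g-g_h\|_p^p+\eta^p\lesssim\bar\rho_m^{\,p}$.

From (6), $\nabla_{z_1}\widehat\psi(x)=\nu^{-1}\varsigma_1K_h(x-x_1)\widehat{\psi'}(x)$, and the same holds for any entire function in place of $\psi$. Consequently $E\nabla_{z_1}\cdots\nabla_{z_j}\widehat I$ equals $\nu^{-j}\varsigma_1\cdots\varsigma_j$ times
$$\int_\Omega F_j(x)\prod_{i\le j}K_h(x-x_i)\,dx+\sum_{i\le j}\psi^{(j)}(g_h(x_i))\prod_{i'\ne i}K_h(x_i-x_{i'}),$$
where $F_j=(1-j)\psi^{(j)}(g_h)+\psi^{(j+1)}(g_h)(g-g_h)$.

The inner product of $K_h(x-\cdot)$ and $K_h(x'-\cdot)$ is at most $k\|K\|_2^2$ in absolute value, and it vanishes for $|x-x'|>2h$. With the cubes $J$ of Lemma 2, it follows that
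$$\operatorname{Var}\widehat I\lesssim\sum_{j\ge1}\frac{(C_1\sigma^2)^j}{j!}\Big\{\sum_J\Big(\int_J|F_j|\Big)^2+\frac{j^2}k\int_\Omega\psi^{(j)}(g_h)^2\Big\}.$$
For $j=1$, the last term contributes $\lesssim m^{-1}\int_\Omega|g_h|^{2p-2}\lesssim\theta^{2p-2}/m$. For all other terms we use $|\psi^{(j)}|\lesssim\eta^{p-j}$ for $j\ge2$, together with
$$\sum_J\Big(\int_J|g-g_h|\Big)^2\lesssim k^{2/p-2}\|g-g_h\|_p^2\lesssim k^{2/p-2}\eta^2.$$
Their total is $\lesssim\eta^{2p}k^{2/p-2}e^{4C_1L}$, which is $\lesssim\bar\rho_m^{\,2p}$ for small $c_0$. This proves (21). □

### PROOF OF THEOREM 3

The stated rate is (12) with $\sigma=1$. Replace $\Phi_x(\xi)$ by $\exp(\mathrm i\xi W_j+\xi^2/2)$, and replace integrals over $\Omega$ by averages over $j$. Then (9) holds with $t=\mu_j$ and $v=1$. Lemmas 1 and 2 therefore hold with $C_1=1$, each coordinate playing the role of one cube. Inequality (14) becomes $\theta\lesssim H(A,B)$.

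Take $L=1\vee\log(\varepsilon/\tau)$, so that $\tau e^L\lesssim\varepsilon+\tau$ and $\varepsilon\lesssim\eta$. Reject when
$$H(\widehat A+\tau',\widehat B+\tau e^L)>C\omega(\varepsilon).$$
By (15), the level is at most $\alpha$ for large $C$. As in the proof of coverage, the probability of not rejecting is $\lesssim(\omega(\varepsilon)/\theta)^2$. This is the upper bound.

For the lower bound, draw $\lfloor k/2\rfloor$ coordinates from the priors $\Pi_\pm$ and set the others to zero. Here $E\ell_\mu\ell_{\mu'}=e^{\mu\mu'}$, so the same calculation gives a gap $\gtrsim\omega(\varepsilon)$ for $\varepsilon\le c_1(\log k)^{-1/2}$. For larger $\varepsilon$, give the unused coordinates a common fixed value, as in the proof of (20). The resulting gap is $\gtrsim(\log k)^{-1/2}\asymp\omega(\varepsilon)$. □

## Appendix

### PROOF OF LEMMA 3

By scaling, we may take $\eta=1$. We have $Q_0=1-\cos$, $Q_l''=Q_{l-1}$ and $Q_l(0)=Q_l'(0)=0$. Hence $Q_l\ge0$, $Q_l(x)\asymp x^q$ on $[0,1]$, and
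$$|Q_l^{(j)}(x)|\lesssim\min(|x|^{q-j},|x|^{(2l-j)_+})\quad(0\le j<q),\qquad|Q_l^{(j)}|\le1\quad(j>2l).$$
Thus $0<c_p<\infty$, and
$$\psi_1(t)=c_p|t|^p\int_0^{|t|}Q_l(x)x^{-1-p}dx\asymp\min(|t|^p,|t|^q).$$

The function $\psi_1$ is entire, with $\psi_1^{(j)}(t)=c_p\int_0^1Q_l^{(j)}(\xi t)\xi^{j-1-p}d\xi$. There are three cases.

* If $j<p$, take absolute values and extend the integral to $(0,\infty)$. This gives the bound $C|t|^{p-j}$.
* If $j>p$, the bound is $c_p/(j-p)\le C$.
* If $j=p=2l+1$, the derivative is $c_p\int_0^1\xi^{-1}\sin(\xi t)\,d\xi$, which is bounded.

Finally,
$$\widetilde\psi_1(t)-\psi_1(t)=c_p\int_1^\infty\{Q_l(\xi t)+1+(-1)^l\cos\xi t\}\xi^{-1-p}d\xi.$$
The cosines cancel, so this is a polynomial of degree $2l<p$. Adding it preserves the derivative bounds. The bound on $\widetilde\psi_\eta-|t|^p$ is immediate from (7). □

### PROOF OF LEMMA 4

Call the three terms of (5) $\rho_{(1)},\rho_{(2)},\rho_{(3)}$. Put $x=\varepsilon/\varepsilon_m$ and $y=u/u_m$. Substitution, using (4), gives
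$$\tau=\varepsilon_my^{-(1-1/p)D/2},\quad\rho_{(1)}\le u_m,\quad\rho_{(2)}=u_mx^{a_2},\quad\rho_{(3)}=u_mx^{a_3}\{\log(e+x)\}^{-a_4},$$
where $a_4>0$ and
$$0\le a_2=\frac{4l(1-b)}{2p+(q-1)bD}<a_3=\frac{4l+4b^2}{2p+2b(1-b)D}<1.$$

If $x\le1$, then $y\lesssim1$ and $\varepsilon\lesssim\tau$. Hence $L_u$, $\log(e+\varepsilon/\tau)$ and $\log(e+x)$ are all of order one.

If $x>1$, then $u\asymp\rho_{(3)}$, so $x^{a_3/2}\lesssim y\lesssim x$. The same three quantities are again comparable, and $\tau e^{C_1L_u}\lesssim\varepsilon_mx=\varepsilon$. This proves (b).

The ratio $\bar\rho_m/\varepsilon_m$ lies between two positive powers of $m$. Substitution in (5) then gives $\rho_m(\varepsilon)\asymp\rho_{(3)}\asymp\bar\rho_m$ when $\varepsilon\asymp\bar\rho_m$. Since $\rho_m$ is nondecreasing up to a constant factor, $\underline\rho_m\lesssim u\lesssim\bar\rho_m$. Hence $\log k\asymp\log m$ and $\sigma^2=u^{-D}/m\gtrsim\bar\rho_m^2\log m$. This proves (a).

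By (4) and the comparability of the logarithms,
$$\Big(\frac{\omega_1}u\Big)^2=\Big(\frac{\rho_{(1)}}u\Big)^{2+D-D/p},\quad\Big(\frac{\omega_2}u\Big)^{2p}=\Big(\frac{\rho_{(2)}}u\Big)^{2p+(q-1)bD},\quad\Big(\frac{\omega_3}u\Big)^2\asymp\Big(\frac{\rho_{(3)}}u\Big)^{2+(1-\kappa)D}.$$
Since $u\asymp\max_j\rho_{(j)}$, part (c) follows. □

### PROOF OF LEMMA 5

We distinguish three cases, according to the largest term in (12).

*Case 1: small $\varepsilon$.* If $l=0$ and $\varepsilon\le\tau$, then $\omega\asymp\sigma k^{-1/4}$. Take a unit point mass at $\zeta=\sigma k^{-1/4}$. If $l\ge1$ and $\varepsilon\le\tau'$, then $\omega\asymp\tau$. Take a point mass of size $k^{-1/2}$ at $\zeta=\sigma$. In both situations (16) and (17) are immediate.

The other two cases share a construction. Given $\zeta$ with $\zeta^2\ge2(l+1)\varepsilon^2$ and a polynomial $V$, put
$$\beta=\varepsilon^{2l}\zeta^2,\qquad \Psi(y)=V(y)\,(y-\zeta^2)\prod_{i=0}^l(y-i\varepsilon^2).$$
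The roots of $\Psi$ will be simple and nonnegative, and we will have $V\asymp1$ on $[0,\zeta^2]$. For each root $y$, let $\lambda$ put mass $\beta/\Psi'(y)$ at $\sqrt y$. Lagrange's interpolation formula gives
$$\int t^{2j}d\lambda=0,\qquad0\le j\le\deg\Psi-2. \tag{23}$$
We have $|\Psi'(i\varepsilon^2)|\asymp\beta$ and $\Psi'(\zeta^2)\asymp\zeta^q$. So the masses at the points $\varepsilon\sqrt i$ are bounded, and
$$\lambda\{\zeta\}\asymp\beta\zeta^{-q}\le1,\qquad\lambda\{\zeta\}\zeta^p\asymp\varepsilon^{2l(1-b)}\beta^b. \tag{24}$$

*Case 2: $l\ge1$ and $\tau'<\varepsilon\le\tau$.* Here $\omega\asymp\omega_2$. Take $V=1$, and define $\zeta$ by $\beta=\sigma^qk^{-1/2}$. The bounds on $\varepsilon$ give $\zeta\le\sigma$ and $\zeta^2/\varepsilon^2\ge k^{(q-p)/(2p)}$, so the construction applies for large $k$.

Now (16) follows from (24) and (4). The even moments of order at most $2l$ vanish by (23). For $2j\ge q$ we have $|\int t^{2j}d\lambda|\lesssim\beta\zeta^{2j-q}\le k^{-1/2}\sigma^{2j}$. This gives (17).

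*Case 3: $\varepsilon>\tau$.* Here $\omega\asymp\omega_3$. Put
$$N=\lceil4p\log(e+\varepsilon/\tau)\rceil,\qquad\eta=\sigma/\sqrt{2N},\qquad\zeta=\varepsilon^b\eta^{1-b},$$
so that $\beta=\varepsilon^p\eta^{q-p}$. Since $N\lesssim\log k$, we have $\varepsilon/\eta\lesssim c$. For small $c$, therefore, $2(l+1)\varepsilon^2\le\zeta^2\le\eta^2/4$. Take
$$V(y)=\Big(1-\frac{2y}{\eta^2}\Big)\prod_{j=1}^N\Big(1-\frac y{j^2\eta^2}\Big).$$
Uniformly in $N$, we have $V\asymp1$ on $[0,\eta^2/4]$ and $|\Psi'(\eta^2/2)|\asymp\eta^q$. For $1\le j\le N$,
$$\prod_{1\le i\le N,\ i\ne j}\Big|1-\frac{j^2}{i^2}\Big|=\frac{(N-j)!\,(N+j)!}{2(N!)^2}\ge\frac12.$$
Hence $|\Psi'(j^2\eta^2)|\gtrsim j^2(j\eta)^q$, and the mass at $j\eta$ is $\lesssim\beta j^{-2}(j\eta)^{-q}$ in absolute value. Summing over the roots,
$$|\lambda|(\mathbb R)\lesssim1,\qquad\int_{t\ne\zeta}t^pd|\lambda|\lesssim\varepsilon^p+\beta\eta^{p-q}=2\varepsilon^p,\qquad\int t^qd|\lambda|\lesssim\beta.$$
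By (24),
$$\lambda\{\zeta\}\gtrsim(\varepsilon/\eta)^p\ge k^{-1/2},\qquad\lambda\{\zeta\}\zeta^p\asymp(\varepsilon^\kappa\eta^{1-\kappa})^p\asymp\omega_3^p.$$
This proves (16). The support of $\lambda$ lies in $[0,N\eta]$, and $N\eta\lesssim\sigma\sqrt{\log k}$.

By (23), the moment of order $2j$ vanishes unless $i:=2j-q>2N$. In that case it is $\lesssim\beta(N\eta)^i$ in absolute value. Also $(N\eta/\sigma)^2=N/2$ and $k\beta^2\sigma^{-2q}\le(\varepsilon/\tau)^{2p}$. The left side of (17) is therefore
$$\lesssim\Big(\frac\varepsilon\tau\Big)^{2p}\sum_{i>2N}\frac{(N/2)^i}{i!}\le\Big(\frac\varepsilon\tau\Big)^{2p}\sum_{i>2N}\Big(\frac e4\Big)^i\lesssim\Big(\frac\varepsilon\tau\Big)^{2p}2^{-N}\le1.\qquad\square$$
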